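# ASYMPTOTICALLY SHORTEST TEXTS FOR INFINITE REGULAR LANGUAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haraguchi and Iimori constructed a system which represents stem automata by finite positive samples, called texts. For every fixed alphabet of $k\ge2$ letters, we construct such a system for all infinite regular languages, with a polynomial-time encoder and decoder. A language with an $n$-state deterministic automaton receives a text of total length at most $(\frac{k-1}{4}+o(1))\,n^2\log_2 n$. We prove that the constant $\frac{k-1}{4}$ is best possible in the worst case, even for non-computable systems.

## 1. Representation systems and their sizes

A finite part of a language can serve as a name for the whole language, provided that different languages receive different names. We ask how long such names have to be.

Fix an ordered alphabet $\Sigma$ of $k\ge2$ letters. Let $D^+$ be the class of finite sets of words, $\mathbf{REG}$ the class of regular languages, and $\mathbf{REG}^*$ the class of infinite ones. A *text* of $L$ is a finite subset of $L$. The systems of Biermann [2] and of Tanatsugu and Arikawa [17] have the form

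$$\mathbf{REG}\rightleftarrows D^+\times N,$$

so that an integer accompanies the text. Haraguchi and Iimori [9] showed that the integer cannot be dropped for $\mathbf{REG}$. They dropped it for $\mathbf{REG}^*$ by enumerating all languages, with no bound on length or time. Their main theorem is an explicit system

$$\mathbf{STEM}\rightleftarrows D^+ .$$

Here a *stem automaton* is a deterministic automaton consisting of a path from the initial state to the only final state, together with arcs which do not go forward. Even for this class their texts can be exponentially large. A stem $a^{n-1}$ with a loop $b$ at every state receives at least $2^{n-1}$ words.

DEFINITION 1. A *representation system* (R.S.) of a class $\mathbf C$ is a triple $(\mathbf C,f,g)$, where $f$ and $g$ are total recursive, $f(L)$ is a text of $L$, and $g(f(L))=L$ for all $L\in\mathbf C$ [9]. Languages are given by deterministic automata. The *size* of a text $D$ is $\|D\|=\sum_{w\in D}(|w|+1)$, which counts one end marker for each word.

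Below, $n$ is the number of states of the minimal automaton, without the dead state. Logarithms are binary, and implied constants depend only on $k$.

In Section 2, we prove a lower bound for all systems (Theorem 1) and prepare three lemmas.

In Section 3, we construct a text generator $G$ and an expansion procedure $E$, both running in polynomial time. Our main result (Theorem 2) is that $(\mathbf{REG}^*,G,E)$ is a R.S. with

$$\|G(L)\|\le\Big(\frac{k-1}{4}+o(1)\Big)n^2\log n,\qquad |G(L)|\le\Big(\frac{k-1}{2}+o(1)\Big)n\log n .$$

By Theorem 1, the first constant is optimal in the worst case. The second is optimal among systems whose texts have size at most $n^3$. Some restriction is needed here, since the enumeration in [9] uses a single word.

As in [9], the decoder must receive exactly the generated text. Unlike the decoder for stem automata, ours reads coded information as well as inclusions between derivatives. We have not tried to reduce the degrees of the running times, which are large.

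Several other lines of work are related. Gold [8] obtained polynomial samples for all automata when negative examples are allowed, and de la Higuera [10] studied that model with total length as the measure. With positive examples only, Angluin [1] identified the reversible languages, and Denis [4] learned all regular languages in a probabilistic model based on Kolmogorov complexity.

Closest to Definition 1 is the view of teaching as a matching of concepts to consistent samples. There, $\lceil\log|\mathbf C|\rceil$ labelled examples suffice for a finite class $\mathbf C$, and this is tight up to a constant factor (Ferri et al. [5], Simon [16]). That argument inspects the whole class, which for automata is exponentially large, and it counts examples rather than letters. Ishigami and Tani [11] showed that $n$-state automata have VC-dimension $(k-1+o(1))n\log n$, and our lower bound uses a shattered set of this cardinality. We know of no earlier determination of either constant above.

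## 2. Fundamental Results

We write $\lambda$ for the empty word, $\partial_wL=\{v:wv\in L\}$ for a derivative, and $X[h]$ for the set of words of $X$ of length at most $h$. Words are sorted in dictionary order, in which a word precedes its extensions. We put $\nu=\lceil\log n\rceil$.

The *states* of $L$ are its nonempty derivatives. The initial state is $L$, a state is final if it contains $\lambda$, and there is an arc $q\xrightarrow{\sigma}\partial_\sigma q$ whenever $\partial_\sigma q\ne\emptyset$. Every state counts as reachable from itself. The following is standard; part (b) is Moore's bound [15].

FACT 1. *Let $L$ have $n$ states.*

(a) *Every state contains a word of length less than $n$.*

(b) *If $p\ne q$ are states, and at most $h$ states in all are reachable from $p$ or $q$, then $p[h]\ne q[h]$.*

(c) *For a state $q$, one can count $q[h]$ and list its first $r$ words in time polynomial in $n,h,r$.*

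THEOREM 1. *Let $f$ be any one-to-one map which assigns to each $L\in\mathbf{REG}^*$ a text of $L$. For every large $n$ there is $L\in\mathbf{REG}^*$ with at most $n$ states such that either $\|f(L)\|>n^3$, or both*

$$\|f(L)\|\ge\Big(\frac{k-1}{4}-o(1)\Big)n^2\log n\quad\text{and}\quad |f(L)|\ge\Big(\frac{k-1}{2}-o(1)\Big)n\log n .$$

*The terms $o(1)$ do not depend on $f$.*

PROOF. Fix $a\in\Sigma$. Put $h=\lfloor\log n-\log\log n\rfloor$, $d=\lfloor n/\log n\rfloor$ and $m=n-d-2^h$, so that $m=(1-o(1))n$. Let

$$U=\{\lambda,a,\dots,a^{h-1}\},\qquad X=\{a^i\sigma u: 0\le i<m,\ \sigma\in\Sigma\setminus\{a\},\ u\in U\},\qquad Y=a^m(a^d)^* .$$

For $F\subseteq X$, let $L_F=F\cup Y$. Its derivatives by powers of $a$ number at most $m+d$, and all its other derivatives are subsets of $U$. Thus we have $2^M$ infinite languages with at most $n$ states, where

$$M=|X|=(k-1)mh,\qquad \|X\|\ge (k-1)hm^2/2 .$$

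Let $\varepsilon=(\log n)^{-1/8}$. Call $X'\subseteq X$ *light* if

$$|X'|\le M/2-\varepsilon M\quad\text{or}\quad\|X'\|\le\|X\|/2-\varepsilon nM .$$

Each word of $X$ contributes at most $m+h\le n$ to the size. By Hoeffding's inequality, a uniformly random subset satisfies each of the two conditions with probability at most $e^{-2\varepsilon^2M}$. Hence there are at most $2^M\exp(-\Omega(n(\log n)^{3/4}))$ light sets.

A subset of $Y$ of size at most $n^3$ is determined by a set of nonnegative integers with sum at most $R=n^3/d$. With $\theta=R^{-1/2}$, the number of such sets is at most

$$e^{\theta R}\prod_{i\ge0}(1+e^{-\theta i})\le 2e^{\theta R+1/\theta}=\exp\big(O(n\sqrt{\log n})\big).$$

So only $o(2^M)$ sets $D\subseteq X\cup Y$ have both $\|D\|\le n^3$ and $D\cap X$ light. Since $f$ is one-to-one, some $f(L_F)$ is not among them. This $L_F$ is as required. ∎

REMARK. Stem automata are easier than the general case. Take the stem word and, for each other arc, the shortest accepted word which uses it. This text has size $O(n^2)$, and the automaton can be read from any text $D$ containing it. Indeed, the stem is the shortest word of $D$. For a prefix $u$ of the stem and a letter $\sigma$, the corresponding arc exists exactly when $\partial_{u\sigma}D\neq\emptyset$, and the shortest length in this set determines its target.

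No R.S. of $\mathbf{REG}^*$ tolerates additional words in this way, by the argument of Gold [7]. For $L=f(\Sigma^*)\cup a^*$, the set $f(\Sigma^*)\cup f(L)$ would have to be decoded both as $L$ and as $\Sigma^*$.

We turn to the tools for the upper bound. The first is the familiar device of writing bits in the lengths of pumped words.

LEMMA 1. *Let $L$ be infinite with $n$ states, and let $H$ be a string of $h\ge1$ bits. One can compute in polynomial time a set $Z\subseteq L$ of $h+3$ words, of lengths greater than $3n$ and at most $O(nh)$, with the following property. For every $B\subseteq L[3n]$, a fixed polynomial-time algorithm recovers $H$ and $B$ from $B\cup Z$ alone.*

PROOF. Find $xy^*z\subseteq L$ with $|x|,|z|<n$ and $1\le|y|\le n$. Let $Z$ consist of the words $xy^iz$ for exponents $i_0>i_1>\dots>i_{h+2}$. Here $i_{h+2}$ is the least exponent giving length greater than $3n$, and the successive differences, from the top, are

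$$1,\ 1+H_1,\ \dots,\ 1+H_h,\ 3 .$$

Sort $B\cup Z$ by decreasing length. The first gap is $|y|$, the following gaps give the bits, and the first gap equal to $3|y|$ leads to the last word of $Z$. ∎

Writing the whole transition table in $H$ would give texts of size $O(n^3\log^2n)$. We shall use Lemma 1 for only $O(\log n)$ bits. Longer messages will be carried by choices among short words, although the decoder does not know which choices were available. This is the idea of coding for memories with defective cells [13]. The hash functions below come from [3] and [6].

A *switch of width* $\gamma$ is a family of $2^\gamma$ distinct finite sets of words, all of the same cardinality, called its *options*. A sequence of switches is *separated* if every word occurring in one switch precedes every word occurring in the next.

LEMMA 2. *Let $n\ge4$ and $1\le\gamma\le\nu$. Suppose we are given $r$ separated switches of width $\gamma$, and a set $B_0$ of words occurring in none of them. Suppose that fewer than $n^2$ words are involved in all, each of length at most $3n$. For any message of at most $r\gamma/7-\nu$ bits, one can compute in time $n^{O(1)}$*

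1. *a set $B$ which is the union of $B_0$ and one option of each switch, and*
2. *a key of $O(\log n)$ bits,*

*such that a fixed polynomial-time algorithm recovers the message from $B$ and the key alone.*

PROOF. We may assume that the message is nonempty. Put $d=\lceil6\nu/\gamma\rceil\le7\nu/\gamma$ and $\rho=\lfloor r/d\rfloor<n^2$. Since $\rho\nu\ge r\gamma/7-\nu$, we can pad the message and cut it into $\rho$ pieces of $\nu$ bits. Divide the first $\rho d$ switches into $\rho$ consecutive groups of $d$, and fix an option of each remaining switch.

Partition the dictionary order into consecutive intervals $I_1,\dots,I_\rho$, where $I_i$ contains the words of the $i$-th group. The possible values of $B\cap I_i$ are called the *candidates* for $i$. They can be chosen independently for different $i$. Their number $2^{d\gamma}$ lies between $2^{6\nu}$ and $2^{7\nu}$, and they have a common cardinality $c_i$ with $0<c_i<2^{2\nu}$. Put $c_{\rho+1}=0$. Let $v_i$ be the $3\nu$-bit number formed by $c_{i+1}$ and the $i$-th piece of the message.

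Encode each candidate $C$ injectively as an integer $\langle C\rangle$ of $O(n^3)$ bits, by writing out its sorted list of words. Consider the product of all differences $\langle C\rangle-\langle C'\rangle$, where $C\neq C'$ are candidates for the same index. It is nonzero and has $n^{O(1)}$ bits, so some prime $P\le n^{O(1)}$ does not divide it. The candidates for each $i$ are distinct modulo $P$, and in particular $P\ge2^{6\nu}$. For $0\le\alpha,\beta<P$, put

$$\varphi(C)=\big((\alpha\langle C\rangle+\beta)\bmod P\big)\bmod 2^{3\nu}.$$

Choose $\alpha,\beta$ uniformly at random, and fix $i$. The events $\varphi(C)=v_i$, for the candidates $C$ for $i$, are pairwise independent and have probability at least $2^{-3\nu-1}$ each. The number which occur has mean $\mu\ge2^{3\nu-1}$ and variance at most $\mu$. By Chebyshev's inequality, none occurs with probability at most $2^{1-3\nu}$.

As $\rho\,2^{1-3\nu}<1$, some pair $\alpha,\beta$ admits a candidate $C_i$ with $\varphi(C_i)=v_i$ for every $i$. Exhaustive search finds $P,\alpha,\beta$ and the $C_i$ in polynomial time.

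Let $B=\bigcup_iC_i$. The key consists of $\nu,c_1,P,\alpha,\beta$ and the length of the message. The decoder sorts $B$ and applies $\varphi$ to the set of its first $c_1$ words. This gives the first piece and $c_2$. It continues with the next $c_2$ words, and so on. ∎

The next lemma replaces the bound $\log|\mathbf C|$ of the matching argument by about half of it, and leaves room for a switch. We use Lovász's form of the Kruskal–Katona theorem ([14], Exercise 13.31(b); see [12] for the iterated statement):

*If a family consists of $\binom xm$ sets of cardinality $m$, with $x\ge m$ real, and $t\le m$, then at least $\binom xt$ sets of cardinality $t$ are contained in members of the family.*

For the rest of the paper, put

$$j=\lfloor\sqrt{\log n}\rfloor,\qquad t=\lceil\tfrac12\log n\rceil+j,\qquad s=\lceil(\log n)^{3/4}\rceil .$$

LEMMA 3. *Let $n$ be large, and let $\mathcal F$ be a family of at most $n$ distinct finite sets of words, each with at least $t+s$ elements. One can assign to each member $2^j$ of its $t$-element subsets, called its* marks, *so that no set is a mark of two members. The assignment is computed from $n$ and $\mathcal F$ in deterministic polynomial time.*

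PROOF. Join each $F\in\mathcal F$ to all $t$-element subsets of its first $\min(|F|,2t)$ elements. Each $F$ has at most $4^t=n^{1+o(1)}$ neighbours. We show that every nonempty $\mathcal G\subseteq\mathcal F$ has at least $2^j|\mathcal G|$ neighbours. Hall's theorem, applied to $2^j$ copies of each member, then gives the assignment. A fixed matching algorithm finds it from the sorted family.

For large $n$ we have

$$\binom{2t}{t}\ge\frac{4^t}{2t+1}\ge\frac{n4^j}{2t+1}\ge n2^j. \tag{1}$$

This settles the case where some member of $\mathcal G$ has at least $2t$ elements. Otherwise at least $|\mathcal G|/t$ members have the same cardinality $m$, with $t+s\le m<2t$. Write their number as $\binom xm$ with $x\ge m$. They have at least $\binom xt$ neighbours.

If $x\ge2t$, we use (1) again. If $x<2t$, then

$$\binom xt\Big/\binom xm=\prod_{i=0}^{m-t-1}\frac{t+i+1}{x-t-i}\ \ge\ \prod_{i=0}^{s-1}\Big(1+\frac{2i+1}{t}\Big)\ \ge\ 2^{s^2/t}\ \ge\ t\,2^j .$$

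Here we used $2s\le t$, the inequality $1+y\ge2^y$ on $[0,1]$, and $s^2/t=(2+o(1))\sqrt{\log n}$. Hence $\binom xt\ge2^j|\mathcal G|$. ∎

## 3. General Automata

We replace the stem of [9] by a depth-first search tree. Following [9], where the technique is credited to Huzino, we recognize the target of an arc by a subtext found in a derivative.

DEFINITIONS. Let $L$ be a nonempty regular language with $n$ states. It is *sparse* if $|L[3n]|<n^{9/8}$. A state $p$ is *thin* if $|p[2n]|\le n^{1/4}$, and *branching* if at least two arcs leave it.

Let $V$ be the set of states reachable from thin states. Let $n_1$ be the number of states outside $V$, and let $n_2$ and $n_3$ be the numbers of branching and non-branching states in $V$. Put

$$\ell=n_3+2\lfloor n^{1/4}\rfloor ,$$

so that $\ell\le2n$ for large $n$. The *trace* of a thin state $p$ is $p[\ell]$.

Search the automaton depth first from the initial state, examining the letters in order. An arc which discovers a state is a *tree arc*. The others are *side arcs*, and there are at most $(k-1)n+1$ of them. For a side arc $e$, let $p_e$ be its target. Its *address* $u_e$ is the label of the tree path to its source, followed by its own letter. Addresses have length at most $n$, and none is a prefix of another.

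A side arc $e$ is *ordinary* if $p_e$ is thin and the source of $e$ is not reachable from $p_e$. Otherwise it is *exceptional*. An ordinary arc is *small* if $|p_e[\ell]|<t+s$, and *big* otherwise.

EXAMPLE. For large $n$ and typical $F$, the language $L_F$ in the proof of Theorem 1 is sparse. The arc which closes its cycle is exceptional. All other side arcs lead to subsets of $U$ and are ordinary. The addresses have average length about $n/2$, and we shall spend at most about $\frac12\log n$ words on each. These two halves account for the denominator $4$.

During the search, a state is *finished* when the search has returned from it. It is *closed* when all states reachable from it are finished. Let $Q_e$ be the set of thin states which are closed when $e$ is examined. Let $\mathcal F_e$ be the family of those traces of states in $Q_e$ which have at least $t+s$ elements.

FACT 2. *If $e$ is ordinary, then $p_e\in Q_e$.*

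PROOF. When $e$ is examined, every discovered but unfinished state lies on the tree path to the source of $e$. None of these is reachable from $p_e$. The state $p_e$ has been discovered, and so has every successor of a finished state. By induction along paths, all states reachable from $p_e$ are finished. ∎

The *guide* of $L$ is the following bit string. It begins with $\ell$. For each state, in order of discovery, it says whether the state is final. For each letter at that state, it gives one of five labels: no arc, tree, listed, small, big. The exceptional arcs are labelled "listed", and this label is followed by the discovery number of the target. The *long guide* is the same, except that the big arcs are listed too. Either string has at most

$$(3k+1)n+\nu\cdot(\text{number of listed arcs})+O(\nu) \tag{2}$$

bits.

### TEXT GENERATOR $G$

Let $n_0$ be a sufficiently large constant depending on $k$. We first construct a *body* $B\subseteq L[3n]$. If $n<n_0$, we use Case D. Otherwise we put

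$$B_0=\bigcup_{e\text{ small}}u_e\,p_e[\ell],\qquad r_0=\lceil300kn\nu/j\rceil,$$

and use the first case which applies.

**Case A: $L$ is not sparse.** Put $\gamma=\lfloor\frac1{10}\log n\rfloor$ and $r=150kn$. Cut the first $r2^\gamma$ words of $L[3n]$ into $r$ consecutive groups of $2^\gamma$. Each group gives a switch whose options are singletons. Apply Lemma 2, with the empty set in place of $B_0$ and the transition table (including the final states) as the message.

**Case B: there are at least $35kn/j$ big arcs.** Each big arc $e$ gives the switch

$$\{u_eT:\ T\text{ is a mark of }p_e[\ell]\text{ in }\mathcal F_e\}$$

of width $j$. Apply Lemma 2 to these switches and $B_0$, with the guide as the message.

**Case C: $|L[3n]\setminus B_0|\ge2r_0$.** Cut the first $2r_0$ words of this set into consecutive pairs. Each pair gives a switch of width $1$ whose options are singletons. Apply Lemma 2 to these switches and $B_0$, with the long guide as the message.

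**Case D: otherwise.** Put $B=L[3n]$.

The *header* $H$ records the case, the number $n$, and the key of Lemma 2 if there is one. It has $O(\log(n+1))$ bits. For infinite $L$, we put $G(L)=B\cup Z$, where $Z$ carries $H$ as in Lemma 1.

### EXPANSION PROCEDURE $E$

**R1.** Recover $H$ and $B$ by Lemma 1. In Cases A, B and C, recover the message by Lemma 2. In Case A, return the automaton which it describes.

**R2.** In Cases B and C, repeat the depth-first search. Take the final states, tree arcs and listed arcs from the message. On meeting any other arc $e$, compute $Q_e$ from the part already drawn, and put $T=(\partial_{u_e}B)[\ell]$.

- **R2–1.** If $e$ is small, lead it to the state of $Q_e$ whose trace equals $T$.
- **R2–2.** If $e$ is big, lead it to the state of $Q_e$ whose trace has $T$ as a mark in $\mathcal F_e$.

**R3.** In Case D, use the classical reconstruction from a complete sample [18]. Begin with a state named $\lambda$. For each created name $w$ and each letter $\sigma$, consider $(\partial_{w\sigma}B)[n]$. If it is empty, draw no arc. If it equals $(\partial_vB)[n]$ for a created name $v$, draw $w\xrightarrow{\sigma}v$. Otherwise create $w\sigma$ and draw $w\xrightarrow{\sigma}w\sigma$. A name is final if it belongs to $B$.

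On an input $D$, the procedure runs under a fixed polynomial time bound in $\|D\|$. If it fails to produce an infinite language within that bound, it returns $\Sigma^*$.

The following lemma shows that the guide is short, and that the lengths in the example are asymptotically the worst possible.

LEMMA 4. *Let $L$ be a nonempty regular language with $n$ states.*

(a) *Distinct thin states have distinct traces.*

(b) *Summing over all side arcs, we have*

$$\sum_e(|u_e|+\ell+1)\le\frac{k-1}{2}n^2+O(n^{5/4}).$$

(c) *If $L$ is sparse, there are $O(n^{7/8})$ exceptional arcs.*

PROOF. We first show that

$$\text{at most } n^{1/4} \text{ branching states are reachable from any } p\in V. \tag{3}$$

It suffices to treat a thin state $p$. Take a spanning tree, rooted at $p$, of the states reachable from $p$. For every other arc leaving one of these states, attach a new leaf to its source. Each state now has as many children as outgoing arcs, so there are more leaves than branching states. The words leading to the leaves have length at most $n$, and none is a prefix of another. By Fact 1(a), they extend to distinct words of $p[2n]$. This proves (3).

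(a) By (3), at most $n_3+2\lfloor n^{1/4}\rfloor=\ell$ states are reachable from two given thin states. Apply Fact 1(b).

(b) Let $S_p$ be the set of states in the search subtree rooted at $p$. Let $N(p)$ be the number of side arcs with source in $S_p$. The length $|u_e|$ is the number of states on the tree path to the source of $e$, so $\sum_e|u_e|=\sum_pN(p)$. Exactly $|S_p|-1$ tree arcs have their source in $S_p$. Therefore

$$N(p)=1+\sum_{q\in S_p}(\operatorname{outdeg}q-1)\le1+(k-1)\,|\{q\in S_p:q\text{ is branching}\}|. \tag{4}$$

For $p\in V$, (3) and (4) give $N(p)=O(n^{1/4})$. For $p\notin V$, (4) gives $N(p)\le1+(k-1)(|S_p\setminus V|+n_2)$. Of two distinct states, at most one is a descendant of the other, so

$$\sum_{p\notin V}|S_p\setminus V|\le n_1(n_1+1)/2 .$$

Finally, (4) at the root bounds the number of side arcs by $1+(k-1)(n_1+n_2)$. Altogether,

$$\sum_e(|u_e|+\ell+1)\le(k-1)\Big(\frac{n_1^2}{2}+n_1n_2+(n_1+n_2)n_3\Big)+O(n^{5/4}).$$

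The expression in the large parentheses equals $(n^2-n_2^2-n_3^2)/2$, which proves (b).

(c) The sets $u_e\,p_e[2n]$ are disjoint subsets of $L[3n]$. Hence fewer than $n^{9/8}/n^{1/4}=n^{7/8}$ side arcs have a target which is not thin.

Every other exceptional arc lies inside a strongly connected component $K$ which contains a thin state $p$ on a cycle. Choose a cycle through $p$ with label $y$, where $1\le|y|\le|K|$, and a word $z\in p$ with $|z|<n$. The words $y^iz$ with $0\le i\le n/|K|$ lie in $p[2n]$. Thus $|K|>n^{3/4}$, and there are fewer than $n^{1/4}$ such components.

Let $q$ be the first state of $K$ to be discovered. Then $q\in V$, and $K\subseteq S_q$ because the search is depth first. So at most $N(q)=O(n^{1/4})$ side arcs lie inside $K$. These components contribute $O(n^{1/2})$ exceptional arcs in all. ∎

THEOREM 2. *For every fixed $k\ge2$, $(\mathbf{REG}^*,G,E)$ is a R.S., and $G$ and $E$ run in deterministic polynomial time. If $L\in\mathbf{REG}^*$ has $n\ge2$ states, then*

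$$\|G(L)\|\le\frac{k-1}{4}\,n^2\log n+O\big(n^2(\log n)^{3/4}\big),$$

$$|G(L)|\le\frac{k-1}{2}\,n\log n+O\big(n(\log n)^{3/4}\big).$$

*No R.S. of $\mathbf{REG}^*$ satisfies the first bound with a smaller leading constant. No R.S. of $\mathbf{REG}^*$ whose texts have size at most $n^3$ for all large $n$ satisfies the second with a smaller leading constant.*

PROOF. The last two assertions follow from Theorem 1.

*The generator is well defined.* Let $n\ge n_0$. We check the hypotheses of Lemma 2.

In Case A, we have $r2^\gamma\le150kn^{11/10}\le n^{9/8}$, so there are enough words. The table has at most $2kn\nu$ bits, while $r\gamma/7-\nu=(\frac{15}{7}-o(1))kn\nu$.

In Cases B and C, the language is sparse. All words involved belong to $L[3n]$, so there are fewer than $n^2$ of them. By (2) and Lemma 4(c), the guide has at most $4kn$ bits.

In Case B, Fact 2 gives $p_e[\ell]\in\mathcal F_e$ for every big arc, so the marks exist by Lemma 3. The sets $u_e\Sigma^*$ are disjoint intervals of the dictionary order. Hence the switches, sorted by address, are separated and avoid $B_0$. Lemma 2 accepts a message of $5kn-\nu\ge4kn$ bits.

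In Case C, there are fewer than $35kn/j$ big arcs. So the long guide has at most

$$4kn+35kn\nu/j\le39kn\nu/j\le r_0/7-\nu$$

bits.

In every case $B\subseteq L[3n]$, and hence $G(L)$ is a text of $L$.

*The expansion returns $L$.* Rule R1 is correct by Lemmas 1 and 2, and this settles Case A.

In Case D, we have $(\partial_wB)[n]=(\partial_wL)[n]$ whenever $|w|\le n$. By Fact 1, these sets decide emptiness and equality of the derivatives $\partial_wL$. By induction, the names created by R3 denote distinct states and are closed under prefixes. They therefore have length less than $n$, and every test made by R3 is correct.

In Cases B and C, we use induction on the steps of the search. Suppose that everything before the small or big arc $e$ has been drawn correctly. Then the decoder knows $u_e$, the finished states, and all arcs leaving finished states. Any path from a finished state to an unfinished one has been drawn up to its first unfinished state. Hence the decoder can tell which states are closed, and it has the whole automaton of each closed state. It therefore computes the same $Q_e$, the same traces and the same marks as the generator. By Fact 2, $p_e\in Q_e$.

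If $e$ is small, then $B_0\subseteq B\subseteq L$ gives $T=p_e[\ell]$. By Lemma 4(a), R2–1 finds $p_e$.

If $e$ is big and not listed, we are in Case B. The words of $B$ beginning with $u_e$ are exactly those of the chosen option for $e$. Thus $T$ is a mark of $p_e[\ell]$, and of no other member of $\mathcal F_e$. By Lemma 4(a), R2–2 finds $p_e$.

*Time.* By Fact 1(c) and Lemmas 1–3, the computation of $G(L)$ and its expansion take time polynomial in $n$, after the given automaton has been minimized. Since $\|G(L)\|>3n$, the time bound in $E$ can be chosen so that it never interrupts this expansion.

*Size.* We may assume $n\ge n_0$. The set $Z$ has $O(\log n)$ words and size $O(n\log^2n)$. In Case A, the body has $O(n)$ words and size $O(n^2)$.

In Case B, the body consists of at most $t+s$ words for each ordinary arc $e$, each of length at most $|u_e|+\ell$. In Cases C and D, the same is true of $B_0$, and the body has at most $2r_0=O(n\sqrt{\log n})$ further words, of length at most $3n$. By Lemma 4(b), in all three cases

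$$|B|\le(t+s)\big((k-1)n+1\big)+O\big(n\sqrt{\log n}\big),$$

$$\|B\|\le(t+s)\Big(\frac{k-1}{2}n^2+O(n^{5/4})\Big)+O\big(n^2\sqrt{\log n}\big).$$

Since $t+s=\frac12\log n+O((\log n)^{3/4})$, the bounds follow. ∎

COROLLARY. *Let $k\ge2$ be fixed.*

(a) *The system extends, with the same bounds, to a class containing all stem automata.*

(b) *There is a polynomial-time system $\mathbf{REG}\rightleftarrows D^+\times N$ whose texts satisfy the bounds of Theorem 2 and whose integer is at most $(n+1)^{O(1)}$. Among systems with a polynomially bounded integer, the constant $\frac{k-1}{4}$ is optimal.*

PROOF. (a) The states of a stem automaton have different distances to the final state. So it is minimal, and is determined by its language. This language is infinite or consists of one word. Let each one-word language be its own text. No collision arises, because $|G(L)|\ge3$ for infinite $L$.

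(b) We used the infiniteness of $L$ only to carry the header. Represent a nonempty $L$ by its body and the integer with binary expansion $1H$, and represent $\emptyset$ by $(\emptyset,1)$. We write $n$ in binary within $H$, so this integer is at least $n$. It also helps to note that the size of the body is at least $n^{\Omega(1)}$. In Cases A, B and C, this follows from the number of switches. In Case D, every state is reached by a prefix of a word of $B$. Hence the expansion, now allowed to return finite languages, takes time polynomial in the length of its input.

For optimality, an integer of at most $n^{O(1)}$ multiplies the count in the proof of Theorem 1 by $n^{O(1)}$. The count remains $o(2^M)$. ∎
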